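# A Short Proof of the Corrected Stability Theorem for Backup Plan Constrained Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article shortens and corrects the stability analysis of the backup plan constrained model predictive control (MPC) algorithm of Tao et al. Their proof uses a warm-start inequality: the new solution costs no more than the shifted previous one. Under their assumptions and tuning conditions, with exact minimization and this inequality as an explicit hypothesis, we obtain asymptotic stability on the whole state constraint set from one telescoping sum. The proof needs no hitting-time argument and no external stability theorem. The inequality was originally attributed to optimality, but it does not follow from it. A scalar quadratic example shows that the theorem as printed, without this hypothesis, is false. We also prove that the hypothesis can be removed, with the algorithm unchanged, if one constant in the tuning conditions is replaced by a bound on the variation of the alternative costs.

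## I. Introduction

An aircraft that loses an engine can only divert to an airport that is still within reach. A planner should therefore keep alternative destinations accessible while it flies toward the intended one. Kim et al. [2] formalized this requirement as *backup plan safety*. Their controller optimizes a primary plan together with backup plans that branch from it. The backup plans pull the vehicle in other directions, so its arrival at the primary destination needs a proof.

The classical stability proof for MPC deletes the first input of the previous plan, appends a terminal input, and compares costs [3, 4]. Scokaert et al. [5] observed that improving on this warm start can replace optimality. Bahari Kordabad et al. [6] give a recent account in which the appended input is chosen state by state.

For several objectives, Bemporad and Muñoz de la Peña [7] restrict changes of the weights so that the weighted cost decreases. Eichfelder et al. [8] constrain a single objective and obtain a Lyapunov function from it. Alessandretti et al. [9] add a secondary cost to a stabilizing one and derive an ultimate bound that scales with the secondary cost.

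The closest work is that of Tao et al. [1], who choose the weights so that the decrease of the primary cost outweighs the growth of the alternative costs. Their main result, Theorem 3, asserts asymptotic stability of a two-phase algorithm, and theirs is the only proof of it known to us. It uses two auxiliary theorems, one for each sign of a constant $P$, and transfers the first to a second family of weights. It then shows by contradiction that phase 1 ends, and cites [4] for phase 2.

In this paper, we keep the shift argument of [3] and the dominance idea of [1], and remove these stages by three observations.

1. The phase changes at most once, so every trajectory has a tail in a single phase. One estimate covers either kind of tail, and we need not show that phase 1 ends.
2. The dominance condition is affine in the primary weight. Checking two endpoints covers all the weights that occur and both signs of $P$.
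3. The sum that gives convergence also gives Lyapunov stability.

One qualification is necessary. Theorem 3 of [1] is false as printed, because Eq. (43) of that paper, the warm-start inequality, can fail. Our Theorem 1 takes this inequality as a hypothesis and reaches the full conclusion, with the original constants and region of attraction. Our Theorem 2 does without the hypothesis, at the price of a different constant. As in the analysis of [1], all minimizations are exact and the terminal feedback respects the constraints.

Section II formulates the optimization problem, and Section III recalls the algorithm. Section IV contains the proofs, which use no outside result. Section V gives the counterexample.

## II. Problem Formulation

Consider the system

$$x_{k+1}=f(x_k,u_k),\qquad x_k\in\mathbb X,\quad u_k\in\mathbb U,$$

with $f$ continuous and $\mathbb X\subset\mathbb R^{n_x}$, $\mathbb U\subset\mathbb R^{n_u}$ compact. The primary destination is $p^0=0$, the alternative destinations are $p^1,\dots,p^m$, and the horizon is $N\ge2$. We write $B_r$ for the open ball of radius $r$ about the origin. An input $u$ is *admissible* at $x$ if $u\in\mathbb U$ and $f(x,u)\in\mathbb X$.

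### A. Multi-horizon Inputs

A *plan* $w=(w_0,\dots,w_{N-1})$ applied at $x$ generates the states $y_0=x$ and $y_{j+1}=f(y_j,w_j)$. It is admissible if each $w_j$ is admissible at $y_j$.

A *multi-horizon input* $\mathbf U$ consists of a primary plan $U^0$ and backup plans $U^i_p$, for $1\le i\le m$ and $0\le p\le N-2$. It is *feasible* at $x$ if all its plans are admissible and each $U^i_p$ shares its first $p+1$ inputs with $U^0$.

### B. Cost Functions

Destination $i$ has a running cost $L^i$ and a terminal cost $F^i$. Define

$$J^i(x,w)=\sum_{j=0}^{N-1}L^i(y_j,w_j)+F^i(y_N),\qquad g^i(x,u)=L^i(x,u)+F^i(f(x,u))-F^i(x).$$

*Shifting $w$ with $v$* means deleting $w_0$ and appending $v$. Cancelling common terms gives

$$J^i\big(y_1,(w_1,\dots,w_{N-1},v)\big)=J^i(x,w)-L^i(x,w_0)+g^i(y_N,v).\tag{1}$$

For any $\mathbf U$, feasible or not, the vector cost $\mathbf J(x,\mathbf U)$ has the entries

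$$\mathbf J^0=J^0(x,U^0),\qquad \mathbf J^i=\frac1{N-1}\sum_{p=0}^{N-2}J^i(x,U^i_p)\quad(1\le i\le m).$$

### C. Weight Vector

Given nonnegative weights $\alpha=(\alpha^0,\dots,\alpha^m)$ with sum one, the feasibility maximization problem is

$$\min\{\alpha^\top\mathbf J(x,\mathbf U):\ \mathbf U\text{ feasible at }x\}.\tag{2}$$

As in the analysis of [1], the minimum is taken to be attained, and the solver returns a minimizer. Positive parameters $\delta,\mu,\gamma^1,\dots,\gamma^m$ determine the baseline weights and a lower bound $\beta$:

$$\alpha_b^i(x)=\frac{\gamma^i\|x\|}{\max(\mu,\|x-p^i\|)}\quad(i\ge1),\qquad \alpha_b^0=1-\sum_{i=1}^m\alpha_b^i,\qquad \beta=\min_{\mathbb X\setminus B_\delta}\alpha_b^0.$$

## III. The Backup Plan Constrained MPC Algorithm

At step $k$, the algorithm of [1] selects a weight $\alpha_k$ and a minimizer $\mathbf U_k$ of (2). Let $u_k$ and $z_k$ be the first input and the final state of the primary plan $U_k^0$, and put

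$$V_k=\alpha_k^\top\mathbf J(x_k,\mathbf U_k).$$

The algorithm has two further parameters, a matrix $K$ and an input $\hat u$. After a step $k$ in phase 1, the *warm start* $\mathbf S_{k+1}$ is formed by shifting $U_k^0$ with $Kz_k$ and every backup plan of $\mathbf U_k$ with $\hat u$.

> **Algorithm 1** (from [1]; step $k$).
>
> 1. If $x_k\in B_\delta$, or if step $k-1$ was in phase 2, go to line 4.
> 2. If $k=0$, or if $\alpha_b(x_k)^\top\mathbf J(x_k,\mathbf S_k)\le\alpha_{k-1}^\top\mathbf J(x_k,\mathbf S_k)$, set $\alpha_k=\alpha_b(x_k)$. Otherwise set $\alpha_k=\alpha_{k-1}$.
> 3. Solve (2) for $\mathbf U_k$. If $z_k\notin B_\delta$, the step is in *phase 1*; go to line 5.
> 4. The step is in *phase 2*. Set $\alpha_k=(1,0,\dots,0)$ and solve (2) for $\mathbf U_k$.
> 5. Apply $u_k$.

The initial weight is not specified in [1]. We use $\alpha_b(x_0)$, but the proofs allow any weight whose primary entry is at least $\beta$.

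The phase changes at most once. Every $\alpha_k$ is either $(1,0,\dots,0)$ or a value of $\alpha_b$ on $\mathbb X\setminus B_\delta$, so $\beta\le\alpha_k^0\le1$.

## IV. Asymptotic Stability of the Closed Loop

We first state the hypotheses of [1] and record an elementary lemma. We then prove the stability theorem, followed by a variant that needs no warm-start inequality.

**Assumption 1.** The origin is an equilibrium: $0\in\mathbb U$ and $f(0,0)=0$. The costs are continuous in $x$, and $L^i(p^i,0)=F^i(p^i)=0$. There are class $\mathcal K$ functions $\sigma_1,\sigma_2$ such that, for all $i$ and all $(x,u)\in\mathbb X\times\mathbb U$,

$$L^i(x,u)\ge\sigma_1(\|x-p^i\|),\qquad \sigma_1(\|x-p^i\|)\le F^i(x)\le\sigma_2(\|x-p^i\|).$$

**Assumption 2.** For each $r>0$ with $B_r\subseteq\mathbb X$, there is a matrix $K_r$ such that, at every $x\in\mathbb X\setminus B_r$, the input $K_rx$ is admissible and $g^0(x,K_rx)<0$.

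Admissibility of the feedback is implicit in [1], where it is needed to shift the primary plan. Without it, the assumptions would allow the motionless system $f(x,u)=x+u$, $\mathbb U=\{0\}$.

The input $\hat u$ is chosen to attain

$$P=\min_{u\in\mathbb U}\ \max_{0\le i\le m,\ x\in\mathbb X}g^i(x,u),$$

so $g^i(x,\hat u)\le P$ on $\mathbb X$. The *tuning conditions* of [1] are $B_\delta\subseteq\mathbb X$, $K=K_\delta$, $\beta>0$, and

$$\beta\,g^0(x,Kx)+(1-\beta)P\le0\qquad\text{for all }x\in\mathbb X\setminus B_\delta.\tag{3}$$

The proof in [1] also uses, as its Eq. (43), the *warm-start inequality*

$$V_{k+1}\le\alpha_{k+1}^\top\mathbf J(x_{k+1},\mathbf S_{k+1})\quad\text{if steps $k$ and $k+1$ are both in phase 1.}\tag{W}$$

Optimality gives (W) when $\mathbf S_{k+1}$ is feasible. In general it is not feasible: a shifted backup plan with index $p$ is only guaranteed to share $p$ inputs with the shifted primary plan, whereas $p+1$ are required.

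Let $V^0(x)$ be the least value of $J^0(x,w)$ over the plans $w$ admissible at $x$.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and let $B_\delta\subseteq\mathbb X$. At every $x\in\mathbb X$ there is an admissible input $\kappa(x)$ with $g^0(x,\kappa(x))\le0$, problem (2) is feasible, and $V^0(x)\le\sigma_2(\|x\|)$. In phase 2, $V_k=V^0(x_k)$.*

*Proof.* Set $\kappa(0)=0$. For $x\ne0$, set $\kappa(x)=K_rx$ with $r=\min(\delta,\|x\|)$. Following $\kappa$ for $N$ steps gives an admissible plan of cost

$$F^0(x)+\sum_{j=0}^{N-1}g^0(y_j,\kappa(y_j))\le F^0(x)\le\sigma_2(\|x\|).$$

Any admissible plan becomes a feasible multi-horizon input when it is copied into all the backup plans. Hence (2) is feasible, and its value for $\alpha=(1,0,\dots,0)$ is $V^0(x)$. ∎

**Theorem 1** (Theorem 3 of [1], with (W) made explicit). *Let Assumptions 1 and 2 and the tuning conditions hold. Then the origin is Lyapunov stable under Algorithm 1. Every trajectory from $x_0\in\mathbb X$ that satisfies (W), with at most finitely many exceptions, converges to the origin. In particular, if (W) holds along all trajectories, the origin is asymptotically stable with region of attraction $\mathbb X$.*

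The plan is to show that $V_k$ eventually drops by at least $\beta\sigma_1(\|x_k\|)$ per step, and then to sum.

*Proof.* Let $v_k=Kz_k$ in phase 1 and $v_k=\kappa(z_k)$ in phase 2. At every step,

$$\alpha_k^0\,g^0(z_k,v_k)+(1-\alpha_k^0)P\le0.\tag{4}$$

In phase 2 this holds because $\alpha_k^0=1$. In phase 1 we have $z_k\in\mathbb X\setminus B_\delta$. The affine function $t\mapsto t\,g^0(z_k,Kz_k)+(1-t)P$ is then nonpositive at $t=\beta$ by (3) and at $t=1$ by Assumption 2, and hence also at $t=\alpha_k^0$.

Choose $T$ such that, from step $T$ on, the phase is constant and (W) has no exception. Let $k\ge T$. In either phase, let $\mathbf S_{k+1}$ be obtained by shifting $U_k^0$ with $v_k$ and the backup plans with $\hat u$. Then

$$V_{k+1}\le\alpha_k^\top\mathbf J(x_{k+1},\mathbf S_{k+1}).\tag{5}$$

In phase 1 this is (W) followed by line 2 of the algorithm. In phase 2 it holds because $V_{k+1}=V^0(x_{k+1})$ and the shifted primary plan is admissible.

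Every plan in $\mathbf U_k$ begins with $u_k$ and ends in $\mathbb X$. By (1) and $L^i\ge0$, shifting raises the cost of each backup plan by at most $P$. Applying (1) also to the primary plan, we get from (5) and (4)

$$V_{k+1}\le V_k-\alpha_k^0L^0(x_k,u_k)+\alpha_k^0\,g^0(z_k,v_k)+(1-\alpha_k^0)P\le V_k-\beta\sigma_1(\|x_k\|).$$

Since every $V_k$ is nonnegative, summation yields

$$\beta\sum_{k\ge T}\sigma_1(\|x_k\|)\le V_T.\tag{6}$$

Therefore $x_k\to0$.

If $x_0\in B_\delta$, all steps are in phase 2, so (W) is vacuous and we may take $T=0$. Then (6) and Lemma 1 give $\beta\sigma_1(\|x_k\|)\le\sigma_2(\|x_0\|)$ for all $k$, which proves Lyapunov stability. ∎

**Remark 1.** Theorem 1 misses no convergent trajectory. Such a trajectory enters $B_\delta$, so it has finitely many steps in phase 1 and finitely many exceptions to (W).

**Remark 2.** Condition (W) can be enforced online, since the algorithm already computes both of its sides. It suffices to pass from line 3 to line 4 also when (W) fails. The proof above applies unchanged. The modified algorithm is thus asymptotically stable on $\mathbb X$ under Assumptions 1 and 2 and the original tuning conditions alone.

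One can instead keep the algorithm and change the constant $P$. The backup plans then need not be shifted at all, because $V^0$ decreases along the whole trajectory. This use of the primary cost alone is in the spirit of [8, 9].

**Theorem 2.** *Let Assumptions 1 and 2 hold. Let $R$ be a constant such that $J^i(x,w)-J^i(x,w')\le R$ for all $i\ge1$, all $x\in\mathbb X$, and all plans $w,w'$ admissible at $x$. Suppose that the tuning conditions hold with $R$ in place of $P$. Then every trajectory of Algorithm 1 from $x_0\in\mathbb X$ satisfies*

$$\sum_{k\ge0}L^0(x_k,u_k)\le V^0(x_0)\le\sigma_2(\|x_0\|),\tag{7}$$

*and the origin is asymptotically stable with region of attraction $\mathbb X$.*

*Proof.* Take a plan attaining $V^0(x_k)$ and copy it into all the backup plans. The result is feasible, so it costs at least as much as $\mathbf U_k$. Hence

$$\alpha_k^0J^0(x_k,U_k^0)\le\alpha_k^0V^0(x_k)+(1-\alpha_k^0)R.$$

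With $v_k$ as above, shifting $U_k^0$ with $v_k$ gives a plan admissible at $x_{k+1}$. By (1),

$$V^0(x_{k+1})\le J^0(x_k,U_k^0)-L^0(x_k,u_k)+g^0(z_k,v_k).$$

Combining the two inequalities gives

$$\alpha_k^0\big[V^0(x_{k+1})-V^0(x_k)+L^0(x_k,u_k)\big]\le\alpha_k^0\,g^0(z_k,v_k)+(1-\alpha_k^0)R\le0,$$

where the last step is the endpoint argument for (4) with $R$ in place of $P$. Divide by $\alpha_k^0>0$, sum over $k$, and use Lemma 1 to obtain (7). Since $L^0(x_k,u_k)\ge\sigma_1(\|x_k\|)$, inequality (7) gives both convergence and Lyapunov stability. ∎

**Remark 3.** Suitable parameters exist for both theorems whenever the assumptions hold, $B_\delta\subseteq\mathbb X$, and the costs are jointly continuous. By compactness, $P$ and $R$ can then be taken finite, and $g^0(x,Kx)\le-c$ on $\mathbb X\setminus B_\delta$ for some $c>0$. Since $\beta\to1$ as $\sum_i\gamma^i/\mu\to0$, condition (3) holds for either constant once this ratio is small. The constant $R$ may force much smaller backup weights than $P$ does.

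## V. Illustrative Counterexample

We show that (W) cannot be deleted from Theorem 1. Take

$$f(x,u)=x+u,\qquad\mathbb X=[-1,1],\qquad\mathbb U=[-\tfrac14,\tfrac14],\qquad N=2,\qquad m=1,\qquad p^1=1.$$

With $\varepsilon=10^{-3}$, let

$$L^0=\varepsilon x^2,\qquad F^0=x^2,\qquad L^1=3\varepsilon(x-1)^2,\qquad F^1=3(x-1)^2.$$

Choose $\delta=\frac15$, $\gamma^1=1$, $\mu=2$, and $K=-\frac14$.

### A. Verification of the Hypotheses

Assumption 1 holds with $\sigma_1(s)=\varepsilon s^2$ and $\sigma_2(s)=3s^2$. The input $Kx$ is admissible throughout $\mathbb X$, and $g^0(x,Kx)=(\varepsilon-\frac7{16})x^2$. Thus Assumption 2 holds with $K_r=K$ for every $r$.

We have $\alpha_b^1(x)=|x|/2$, so $\beta=\frac12$. Testing $u=0$ gives $P\le12\varepsilon=0.012$, whereas $g^0(x,Kx)<-0.017$ for $|x|\ge\frac15$. All the tuning conditions therefore hold.

### B. Closed-loop Trajectory

Start at $x_0=\frac12$, where the weight is $(\frac34,\frac14)$. A feasible multi-horizon input has the form $U^0=(u,a)$, $U^1_0=(u,b)$. Because $\frac12+u\in[\frac14,\frac34]$, the best second inputs are $a=-\frac14$ and $b=\frac14$. The weighted cost is then

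$$\tfrac34\Big[\tfrac\varepsilon2+\varepsilon(\tfrac12+u)^2+\varepsilon(\tfrac12-u)^2+(\tfrac14+u)^2+(\tfrac14-u)^2\Big]=\tfrac34\Big[\varepsilon+\tfrac18+2(1+\varepsilon)u^2\Big].$$

Its unique minimizer is $u=0$. Since $z_0=\frac14\notin B_\delta$, the step is in phase 1, and $x_1=\frac12$. At the next step, both options in line 2 give the weight $(\frac34,\frac14)$ again. By induction, $x_k=\frac12$ for all $k$, contrary to Theorem 3 of [1] as printed.

The warm start consists of the plans $(-\frac14,-\frac1{16})$ and $(\frac14,\hat u)$. Both are admissible, but their first inputs differ, so they do not form a feasible pair. At every step the controller prefers to wait once and let the two plans separate afterward.

## VI. Conclusion

Under the hypotheses of [1] and the warm-start inequality used there, asymptotic stability of backup plan constrained MPC follows from one descent estimate and one summation. The inequality cannot simply be omitted. It can be enforced by one additional test, or avoided by tuning the weights with $R$ in place of $P$. These results concern exact minimization and do not address the error of a sampling-based solver.
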